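# The worst-case cost in mind changes of learning with corroboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Watson's learners with corroboration follow Popper in always conjecturing a best corroborated hypothesis. We determine how many extra mind changes this can cost when an indexed family is learned from text. Suppose that a family has no least member (a restriction which the model imposes) and is learnable over a class-preserving hypothesis space with $k\geq1$ mind changes. Then the canonical learner, given a suitable recursive corroboration function, learns it with $2k-1$ mind changes. For some families no learner with corroboration does better.

If corroboration must also be *natural*, that is, independent of the order and repetition of the data, the worst-case bound is exactly the ordinal $\omega\cdot k$. This lower bound holds for all learners with natural corroboration over class-preserving spaces, and for the canonical learner with a natural limiting function over class comprising spaces. We obtain exact values for all recursive ordinal bounds too, and show that the cost disappears if corroboration need not be recursive.

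**Keywords:** Degree of Corroboration; Inductive Inference; Mind Change Complexity.

## 1 Introduction

Watson [Wa99] formalised Popper's degree of corroboration [Po34] and used it to characterise several identification types. Each type has a canonical learner, and everything particular to the class being learned is held in a recursive corroboration function. This suggests that nothing is lost by following Popper's rule. In this paper we ask whether that remains true when we count mind changes, which are not considered in [Wa99].

Suppose that a class with no least member can be learned over a class-preserving space with a given mind change bound. The table shows the best bound which can then be guaranteed for the canonical learner. Here $\lambda$ is a recursive limit ordinal.

| Corroboration function | Given finite bound $k\geq1$ | Given bound $\alpha=\lambda+k$ |
|---|---|---|
| natural, not necessarily recursive | no loss | no loss |
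| recursive | $2k-1$ | $\lambda+2k$ |
| recursive and natural | $\omega\cdot k$ | $\omega\cdot\alpha+\omega$ |

In particular, there is a class of finite languages, learnable conservatively with one mind change, on which recursive natural corroboration leaves the canonical learner with no finite bound at all. Our upper bound for natural functions also shows that they do not characterise set-driven learning, which corrects Theorem 4 of [Wa99].

Section 2 fixes notation and Section 3 recalls the model. In Section 4 we prove the bounds, taking the rows of the table in order. Section 5 discusses related work and Section 6 concludes.

## 2 Preliminaries

We identify $\Sigma^*$ with $\mathbb N$. A *language* is a non-empty subset of $\mathbb N$, and a *text* for it is an infinite sequence of exactly its members. We use $\sigma,\tau,\rho$ for finite sequences, $\sigma^+$ for the content of $\sigma$, and $\sqsubseteq$ for the initial segment relation. The symbols $\subset$ and $\sqsubset$ are strict. We say that $\sigma$ *refutes* $L$ if $\sigma^+\not\subseteq L$.

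A *hypothesis space* is a uniformly recursive sequence $H_1,H_2,\ldots$ of languages. It is *class comprising* for $\mathcal C$ if it includes every member of $\mathcal C$. If it includes nothing else it is *class-preserving*, or an *indexing* of $\mathcal C$. All our classes are infinite and have indexings.

A sequence is *admissible* if some member of $\mathcal C$ contains its content. A *learner* is a Turing machine which, on each non-empty admissible sequence, outputs an index or requests more input. It *learns* $\mathcal C$ if, on each text for each $L\in\mathcal C$, it outputs one fixed index for $L$ at almost all stages [Go67]. *LIM-TXT* is the collection of classes which can be learned w.r.t. some indexing. A learner is *conservative* if it abandons only refuted hypotheses.

**Definition 1** *A sequence $\sigma$ is a* change point *of $\mathcal M$ if $\mathcal M$ outputs an index on $\sigma$, and this is either its first output along $\sigma$ or differs from its previous output. Change points other than the first are* mind changes.

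*A* counter *for $\mathcal M$ is a map $o$ from admissible change points to ordinals such that $\sigma\sqsubset\tau$ implies $o(\tau)<o(\sigma)$. We say that $\mathcal M$ has* bound $\alpha$ *if it has a counter whose values are at most $\alpha$. LIM$_\alpha$-TXT is the collection of classes which can be learned with bound $\alpha$ w.r.t. some indexing.*

A finite bound $k$ just means at most $k$ mind changes. For an admissible $\tau$ on which $\mathcal M$ outputs an index, we write $o(\tau)$ for the value at the last change point $\sigma\sqsubseteq\tau$.

Throughout, $\alpha$ is a recursive ordinal, and ordinals up to $\alpha$ are handled through notations. Ordinal bounds are due to Freivalds and Smith [FS93], who require the counter to be recursive. Our results hold with or without that requirement. The upper bounds compute the new counter from the old one. The lower bounds give the efficient learner a recursive counter, and apply to all counters for its rivals.

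We will often use the following form of the locking sequence argument [BB75].

**Lemma 1** *Let $\mathcal M$ learn $\mathcal C$, let $\sigma$ be a change point, and let $\sigma^+\subseteq L\in\mathcal C$. If $\mathcal M(\sigma)$ is not an index for $L$, then there is a change point $\tau\sqsupset\sigma$ with $\tau^+\subseteq L$. Hence if a counter has $o(\sigma)=0$, the language conjectured at $\sigma$ is the only member of $\mathcal C$ containing $\sigma^+$.*

**Proof**

Extend $\sigma$ to a text for $L$, on which $\mathcal M$ must eventually output an index for $L$. □

We also need two published results.

- (Angluin [An80]) If $\mathcal C$ can be learned w.r.t. the indexing $G_1,G_2,\ldots$, then there is a uniformly r.e. family of finite *tell-tales* $T_p\subseteq G_p$ such that no $L\in\mathcal C$ has $T_p\subseteq L\subset G_p$.
- (Ramsey's theorem, with the bound of [ES35]) If the pairs from a set of size $4^R$ are coloured with two colours, then some $R$ elements have all their pairs the same colour.

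## 3 Learning with Corroboration

### 3.1 Definitions

Let $S$ be a decidable partial order with least element $-1$, in which $0$ is the least of the remaining elements. As in [Wa99], a value $c(H_i,\sigma)$ may depend on the index $i$.

**Definition 2 (Wa99)** *A* corroboration function *over $H_1,H_2,\ldots$ assigns values $c(H_i,\sigma)\in S$ so that:*

1. *$c(H_i,\sigma)=-1$ iff $\sigma$ refutes $H_i$;*
2. *$c(H_i,\sigma)\geq0$ otherwise;*
3. *$c(H_i,\sigma)=0$ if $\sigma$ refutes no hypothesis of the space;*
4. *among the limits of $c(H_i,\cdot)$ along texts for $H_i$ there is a greatest, written $c(H_i)$;*
5. *$H_i\subseteq H_j$ implies $c(H_i)\geq c(H_j)$;*
6. *if $\sigma\sqsubseteq\tau$ and $\tau$ does not refute $H_i$, then $c(H_i,\sigma)\leq c(H_i,\tau)$.*

The limits in (4) are least upper bounds. The model also has a recursive, non-decreasing, unbounded function $ip$. On an input of length $n$, the indices $i\leq ip(n)$ are *in play*.

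**Definition 3 (Wa99)** *A* learner with corroboration *uses a recursive corroboration function $c$ as follows. If some hypothesis in play has positive value on the input, it outputs an index whose value is positive and maximal among those in play. Otherwise it requests more input. The* canonical learner $\mathcal K_c$ *always outputs the least such index.*

This is the canonical learner given in [Wa99] for *LIM-TXT*.

**Definition 4 (Wa99)** *A corroboration function $c$ is* limiting *for $\mathcal C$ if, for each text for each $L\in\mathcal C$, there is an $i$ with $H_i=L$ such that almost all initial segments $\sigma$ satisfy*
$$(\forall j<i)\ c(H_j,\sigma)<c(H_i,\sigma)\quad\text{and}\quad(\forall j)\ c(H_j,\sigma)\not>c(H_i,\sigma).$$
*It is* natural *if $c(H_i,\sigma)$ depends only on $i$ and $\sigma^+$. We then write $c(i,\sigma^+)$ for this value.*

### 3.2 Discussion

Suppose that $\mathcal C$ has a least member under inclusion. No text for that member refutes any hypothesis in an indexing of $\mathcal C$, so by (3) a learner with corroboration stays silent on it for ever. Our upper bounds must therefore assume that there is no least member. They use the assumption only to satisfy (3). The classes in our lower bounds also have no least member.

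In [Wa99], hypotheses not yet in play are given the value $0$ as a matter of bookkeeping. We leave this bookkeeping to the learner, which never inspects those hypotheses. If it were imposed on a natural $c$, no data item could refute a hypothesis not in play at the first stage.

Our upper bounds hold for every choice of $ip$. Our lower bounds allow any $ip$ and any $S$.

## 4 The Cost in Mind Changes

We define two functions on ordinals. Put $f(0)=g(0)=0$. For finite $k\geq1$ put
$$f(k)=2k-1,\qquad g(k)=\omega\cdot k.$$
For $\alpha=\lambda+k$, with $\lambda$ a limit ordinal and $k\geq0$ finite, put
$$f(\alpha)=\lambda+2k,\qquad g(\alpha)=\omega\cdot\alpha+\omega.$$
Note that
$$1\leq\gamma<\beta\ \Rightarrow\ f(\gamma)+2\leq f(\beta).\tag{A}$$
For $\beta\geq1$, let $\beta^-$ be $\beta-1$ if $\beta$ is finite and $\beta$ otherwise. The map $\gamma\mapsto\gamma^-$ is strictly increasing, and takes $\{\gamma\mid1\leq\gamma<\beta\}$ onto the ordinals below $\beta^-$. For $\alpha\geq1$ we have $g(\alpha)=\omega\cdot\alpha^-+\omega$.

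### 4.1 Non-recursive corroboration

We first observe that Definition 2 and naturalness cost nothing in themselves. The argument is essentially that of Luo and Schulte [LS06].

**Proposition 1** *Let $\mathcal C\in$ LIM$_\alpha$-TXT have no least member. Over some indexing of $\mathcal C$ there is a natural limiting corroboration function $c$, not necessarily recursive, such that $\mathcal K_c$ with oracle $c$ learns $\mathcal C$ with bound $\alpha$. (The counter too may be non-recursive.)*

**Proof**

Let $\mathcal M$ learn $\mathcal C$ with a counter $o$ bounded by $\alpha$. Take a one-one indexing $H_1,H_2,\ldots$, constructed as in the proof of Theorem 3 below. Among the change points with content in $H_i$, choose $\sigma_i$ with the least counter value $\beta_i$. By Lemma 1, $\mathcal M$ conjectures $H_i$ at $\sigma_i$. By Lemma 1 again, $\sigma_i^+\subseteq H_j$ implies $\beta_j<\beta_i$ whenever $j\neq i$.

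Let $A_i$ consist of $\sigma_i^+$ and an element of $H_i\setminus\bigcap\mathcal C$. Give an unrefuted $H_i$ the value $1$ if the data include $A_i$, and $0$ otherwise. This defines a natural corroboration function. At most one hypothesis has value $1$ on any input, and the true one eventually does. The value $\beta_i$ of the current output is a counter for $\mathcal K_c$. □

### 4.2 Recursive corroboration

By (6), a hypothesis which has once been conjectured keeps a positive value until it is refuted. When a later conjecture is refuted, the learner may therefore be obliged to make a guess where an ordinary learner would wait. The next two theorems show that this accounts for the whole cost.

**Theorem 1** *Let $\mathcal C\in$ LIM$_\alpha$-TXT have no least member. Over some indexing of $\mathcal C$ there is a recursive limiting corroboration function $c$ such that $\mathcal K_c$ learns $\mathcal C$ with bound $f(\alpha)$.*

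**Proof**

Let $\mathcal M$ learn $\mathcal C$ w.r.t. the indexing $G_1,G_2,\ldots$, with a counter $o$ bounded by $\alpha$. Call $\sigma$ a *proposal* if it is a change point of $\mathcal M$ and $\sigma^+\subseteq G_{\mathcal M(\sigma)}$. The proposals form an r.e. set. Enumerate them without repetition as $\sigma_1,\sigma_2,\ldots$, listing each after any of its proper initial segments which are proposals.

Put $H_i=G_{\mathcal M(\sigma_i)}$. This is an indexing of $\mathcal C$, because the last change point on a text for a member of $\mathcal C$ is a proposal.

Call $\tau$ *tested* if it refutes one of $H_1,\ldots,H_{|\tau|}$. Extensions of tested sequences are tested. As $\mathcal C$ has no least member, every text for a member of $\mathcal C$ has a tested initial segment. With $S=\mathbb N\cup\{-1,\infty\}$, let
$$c(H_i,\tau)=\begin{cases}-1&\text{if }\tau\text{ refutes }H_i\\ |\tau|+|\sigma_i|&\text{if }\tau^+\subseteq H_i,\ \sigma_i\sqsubseteq\tau\text{ and }\tau\text{ is tested}\\ 0&\text{otherwise.}\end{cases}$$

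*$c$ is a recursive corroboration function:* recursiveness and (1), (2), (3), (6) are immediate. A text for $H_i$ beginning with $\sigma_i$ shows that $c(H_i)=\infty$, which gives (4) and (5).

*$c$ is limiting and $\mathcal K_c$ learns $\mathcal C$:* on a text for $L\in\mathcal C$, let $\sigma_i$ be the last change point of $\mathcal M$. Then $H_i=L$, and eventually the value of $H_i$ is positive and exceeds all others.

*$\mathcal K_c$ has bound $f(\alpha)$:* let $\tau$ be an admissible change point of $\mathcal K_c$. Let $\rho$ be the longest proposal whose index $\mathcal K_c$ has output along $\tau$, and put $\beta=o(\rho)$. Let $a\geq1$ be the number of $j$ with $\sigma_j\sqsubseteq\rho$ and $\tau^+\subseteq H_j$. Define
$$o'(\tau)=\begin{cases}0&\text{if }\beta=0\\ f(\beta)+(a-1)&\text{otherwise.}\end{cases}$$
At least $a-1$ change points of $\mathcal M$ precede $\rho$, so (A) gives $o'(\tau)\leq f(\alpha)$.

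Let $\tau\sqsubset\tau'$ be consecutive admissible change points of $\mathcal K_c$, with outputs $i\neq i'$. Let $\rho',\beta',a'$ be the quantities belonging to $\tau'$. We show that $o'(\tau')<o'(\tau)$.

Suppose first that $\rho'=\rho$. Then $\beta\geq1$. For otherwise, by Lemma 1, the hypothesis proposed at $\rho$ would be unrefuted at $\tau'$, and both outputs would be its index. Since $\sigma_{i'}\sqsubseteq\rho$, the index $i'$ was already in play at $\tau$, and it had positive value there. As $i$ was preferred, $\sigma_{i'}\sqsubset\sigma_i$. So $i'$ can be preferred at $\tau'$ only if $\tau'$ refutes $H_i$. Hence $a'<a$, as required.

Suppose instead that $\rho\sqsubset\rho'$, so that $\beta'<\beta$. If $\beta'=0$ we are done, since $f(\beta)\geq1$. Otherwise let $d\geq1$ be the number of proposals $\sigma$ with $\rho\sqsubset\sigma\sqsubseteq\rho'$. Then $a'\leq a+d$, and (A) gives
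$$o'(\tau')\leq f(\beta')+d+(a-1)<f(\beta')+2d+(a-1)\leq o'(\tau).$$
□

**Theorem 2** *For every $\alpha\geq1$ there is a class $\mathcal C\in$ LIM$_\alpha$-TXT with no least member such that no learner with corroboration learns $\mathcal C$ with a bound below $f(\alpha)$, even w.r.t. a class comprising space.*

**Proof**

Write $\alpha=\mu+k$ with $k$ finite, where $\mu=1$ if $\alpha$ is finite and $\mu$ is a limit ordinal otherwise. Then $f(\alpha)=\mu+2k$.

Let $e$ range over pairs of programs, intended to compute a learner $\mathcal N$ and membership in a hypothesis space $H_1,H_2,\ldots$ Effectively reserve pairwise disjoint infinite sets $L_e$. Outside these reserve distinct items $z_{e,b,v}$, where $b\in\{0,1\}$ and $v$ is a non-empty strictly decreasing sequence of ordinals below $\mu$.

Put every $L_e$ in $\mathcal C$. For each $e$, search for a non-empty sequence $\sigma$ from $L_e$, an output $j=\mathcal N(\sigma)$, and a set
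$$U\subseteq(L_e\cap H_j)\setminus\sigma^+\quad\text{with }|U|=2k.$$
If the search succeeds, fix the first result and add to $\mathcal C$ all the languages
$$F_Y=\sigma^+\cup Y\quad(Y\subset U,\ |Y|\text{ even}),$$
$$V_{b,v}=\sigma^+\cup U\cup\{z_{e,b,u}\mid u\sqsubseteq v,\ u\text{ non-empty}\}.$$
This enumerates decision procedures for the members of $\mathcal C$, and so gives an indexing. There is no least member because the $L_e$ are disjoint.

*$\mathcal C\in$ LIM$_\alpha$-TXT:* the first data item determines $e$. Our learner begins by conjecturing $L_e$, with counter $\alpha$, and simulates one step of the search for each item read. Once the search has succeeded, it uses the first of the following rules which applies. In all other cases it repeats its conjecture.

- If items $z_{e,b,v}$ have appeared, take the longest $v$ and conjecture $V_{b,v}$. The counter is the last entry of $v$.
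- If an element of $L_e\setminus(\sigma^+\cup U)$ has appeared, conjecture $L_e$ with counter $0$.
- If the content of the data is $F_Y$, with $|Y|=2r$, conjecture $F_Y$ with counter $\mu+(k-1-r)$.

The first two conditions never hold together on an admissible sequence, and each persists once it holds. So the counter falls at each mind change. The three rules give convergence on texts for $V_{b,v}$, $L_e$ and $F_Y$ respectively. If the search never succeeds, the first conjecture is correct.

Now let $\mathcal N$ be a learner with corroboration which learns $\mathcal C$, and let $o$ be a counter for it. Let $e$ code $\mathcal N$ and its hypothesis space. The search for $e$ succeeds, because $\mathcal N$ learns $L_e$. By (6), $H_j$ has positive value on every extension of $\sigma$ with content in $\sigma^+\cup U$. So on every such extension $\mathcal N$ outputs an unrefuted hypothesis.

*Every such extension $\tau$ has $o(\tau)\geq\mu$:* suppose that $\rho^+\subseteq V_{b,v}$ and $\mathcal N$ conjectures $V_{b,v}$ on $\rho$. We claim that $o(\rho)\geq\beta$, where $\beta$ is the last entry of $v$. Indeed, for any $\gamma<\beta$ we may append $\gamma$ to $v$ and extend $\rho$ within the resulting language until $\mathcal N$ conjectures it. By induction on $\beta$ this gives $o(\rho)>\gamma$, proving the claim.

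Given $\beta<\mu$, choose $b$ so that the conjecture on $\tau$ is not $V_{b,(\beta)}$. Extend $\tau$ within $V_{b,(\beta)}$ until $\mathcal N$ conjectures that language. The claim gives $o(\tau)>\beta$.

*Some such extension contains $2k$ mind changes after $\sigma$:* we carry out rounds $r=0,\ldots,k-1$. In round $r$, choose $Y$ of size $2r$ such that $F_Y$ contains the data so far and is not the current conjecture. For $r=0$ we take $Y=\emptyset$, which will do since $\emptyset\neq U\subseteq H_j$. For $r\geq1$ the data will contain exactly $2r-1$ elements of $U$, so there are at least two candidates for $Y$.

Extend the data within $F_Y$ until their content is $F_Y$ and $\mathcal N$ conjectures $F_Y$. This forces one mind change. Then append an element of $U\setminus Y$. It refutes $F_Y$, and $\mathcal N$ must output an unrefuted hypothesis, which forces another. This ends the round.

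It follows that $o(\sigma)\geq\mu+2k=f(\alpha)$. □

### 4.3 Natural corroboration: the upper bound

**Theorem 3** *Let $\mathcal C\in$ LIM-TXT have no least member. Over some one-one indexing of $\mathcal C$ there is a recursive natural limiting corroboration function $c$ such that $\mathcal K_c$ learns $\mathcal C$. If $\mathcal C\in$ LIM$_\alpha$-TXT, these can be chosen so that $\mathcal K_c$ has bound $g(\alpha)$.*

**Proof**

Let $\mathcal M$ learn $\mathcal C$ w.r.t. the indexing $G_1,G_2,\ldots$ The set of $p$ such that $G_p\neq G_q$ for all $q<p$ is r.e. Enumerate it without repetition as $p_1,p_2,\ldots$ and put $H_i=G_{p_i}$. This is a one-one indexing. Write $T_i$ for the r.e. tell-tale of $H_i$.

By recursion on $i$ we compute a finite set $Z_i$ of change points of $\mathcal M$, all with content in $H_i$. Begin with any one such change point. Then, for each $j<i$ and each $\sigma\in Z_j$ with $\sigma^+\subseteq H_i$ and $\mathcal M(\sigma)<p_i$, add one which properly extends $\sigma$. As $p_i$ is the least $G$-index of $H_i$, Lemma 1 shows that the search for it succeeds.

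Next we compute a finite set $A_i\subseteq H_i$. It contains the contents of all members of $Z_i$, and an element which refutes some hypothesis. In addition, for each $j<i$ we search simultaneously for an element of $H_i\setminus H_j$ and an element of $T_j\setminus H_i$. One of these exists, for otherwise $T_j\subseteq H_i\subset H_j$. If an element of $H_i\setminus H_j$ is found first, we add it to $A_i$. Thus
$$j<i\ \Rightarrow\ A_i\not\subseteq H_j\ \text{ or }\ T_j\not\subseteq H_i.\tag{B}$$

Rank $i$ above $j$ if the least element on which $H_i$ and $H_j$ differ belongs to $H_j$. This is a decidable linear order, so we can compute positive rationals $r_1,r_2,\ldots$ ordered in the same way. In particular $H_i\subset H_j$ implies $r_i>r_j$. Let
$$c(H_i,\sigma)=\begin{cases}-1&\text{if }\sigma\text{ refutes }H_i\\ r_i&\text{if }A_i\subseteq\sigma^+\subseteq H_i\\ 0&\text{otherwise.}\end{cases}$$

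*$c$ is a recursive natural corroboration function:* condition (3) holds because $A_i$ refutes some hypothesis. We have $c(H_i)=r_i$, which gives (4) and (5). The rest is immediate.

*$c$ is limiting and $\mathcal K_c$ learns $\mathcal C$:* on a text for $H_j$, almost all initial segments $\sigma$ contain $A_j\cup T_j$ and refute every $H_i$ with $i<j$ and $H_j\not\subseteq H_i$. Suppose that $i\neq j$ has positive value on such a $\sigma$. Then $A_i\subseteq H_j$ and $T_j\subseteq H_i$, so $i<j$ by (B). Therefore $H_j\subset H_i$ and $r_i<r_j$. So $H_j$ has strictly the greatest value.

*If $\mathcal M$ has bound $\alpha$ then $\mathcal K_c$ has bound $g(\alpha)$:* let $o$ be a counter for $\mathcal M$ bounded by $\alpha$, and put
$$\beta_j=\min_{\sigma\in Z_j}o(\sigma),\qquad q_j=\max_{\sigma\in Z_j}\mathcal M(\sigma),\qquad E_j=\{i\mid i\leq j\text{ or }p_i\leq q_j\}.$$
Then $|E_j|\leq j+q_j$. The construction of $Z_i$ gives
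$$A_j\subseteq H_i\ \text{ and }\ i\notin E_j\ \Rightarrow\ \beta_i<\beta_j.\tag{C}$$

Run $\mathcal K_c$ along an admissible sequence. At each stage let the *leader* be the earliest output $j$ so far with the least value of $\beta_j$. Every later output $i$ has $A_j\subseteq H_i$. By (C), all outputs lie in $E_j$ for as long as $j$ remains leader.

Call an index *live* when it is in play and has positive value. The stages at which it is live form an interval, and $\mathcal K_c$ outputs the live index of greatest rank. So at a mind change from $i$ to $i'$, either $i$ has ceased to be live or $i'$ has become live since the previous output. Each of these events happens at most once for each index. Hence the number $u$ of mind changes since the current leader $j$ was first output is at most $2(j+q_j)$.

Define the new counter to be
$$\omega\cdot\beta_j^-+\bigl(2(j+q_j)+1-u\bigr)$$
if $\beta_j\geq1$, and $0$ if $\beta_j=0$. In the latter case Lemma 1 shows that $H_j$ is the only hypothesis containing $A_j$, so there are no further mind changes. In the former case the counter is positive, and each mind change either increases $u$ or installs a leader with smaller $\beta_j$. So the counter always falls. Its values are at most $g(\alpha)$. □

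A learner is *set-driven* if its output depends only on the content of its input. The corresponding identification type is written *s-LIM-TXT*.

**Corollary 1** *There is a class outside s-LIM-TXT which has a recursive natural limiting corroboration function over some indexing.*

**Proof**

Lange and Zeugmann [LZ96] show that *s-LIM-TXT* $\subset$ *LIM-TXT*. Take a class in the difference, code its languages into the even numbers, and add the language $\{1\}$. The new class is still in the difference and has no least member. Apply Theorem 3. □

Thus the 'if' direction of Theorem 4 of [Wa99] fails. The set of best hypotheses used in its proof depends on which hypotheses are in play, and hence on the length of the input as well as its content.

### 4.4 Natural corroboration: the lower bound

The idea of our last theorem is as follows. While a finite set $A$ appears to be a member of the class, some hypothesis must become corroborated by $A$. It may then turn out that the language has one more element. An ordinary learner which has seen this happen will make no new conjecture on the data $A$. A natural function cannot take its verdict back, and we can accumulate as many outdated verdicts as we wish.

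**Theorem 4** *For every $\alpha\geq1$ there is a class $\mathcal C$ of finite languages, with no least member, which can be learned conservatively with bound $\alpha$ w.r.t. an indexing, but which no learner of either of the following kinds learns with a bound below $g(\alpha)$:*

*(a) a learner with corroboration which uses a recursive natural corroboration function over an indexing of $\mathcal C$;*

*(b) a canonical learner which uses a recursive natural corroboration function, limiting for $\mathcal C$, over a class comprising space.*

**Proof**

Let $e$ range over codes consisting of a kind, (a) or (b), together with programs for a learner $\mathcal N$, a hypothesis space $H_1,H_2,\ldots$, a natural function $c$, the order on $S$, and $ip$. The programs need not be total. A *module* is a tuple
$$\nu=(e,(\beta_1,n_1),\ldots,(\beta_r,n_r))$$
with $r\geq1$, $\alpha\geq\beta_1>\cdots>\beta_r\geq1$ and positive integers $n_1,\ldots,n_r$. Put $\beta(\nu)=\beta_r$ and $n(\nu)=n_r$. The *children* of $\nu$ are the modules obtained by appending one more pair.

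Each module has its own effectively reserved data items. These are a *tag* $x_\nu$, a set $P_\nu$ of $4^R$ *points*, where $R=2^{n(\nu)+1}$, and *markers* $z_{\nu,A,h}$ for finite sets $A$ and $h\in\mathbb N$.

**The construction.** All modules are dovetailed in a single computation. A module $\nu$ is started with a sequence $\sigma_\nu$. Modules with $r=1$ are started unconditionally, with the empty sequence.

Once $\nu$ is started, write $n=n(\nu)$ and $P=P_\nu$, and put
$$B=\sigma_\nu^+\cup\{x_\nu\},\qquad m=|B\cup P|,\qquad\mathcal A_\nu=\{B\cup Y\mid Y\subset P\}.$$
The module performs one *step* for each $A\in\mathcal A_\nu$, one after another, in order of non-increasing size. The step puts a language $X_{\nu,A}$ into $\mathcal C$ and runs the search described below. If the search halts after exactly $h$ moves, then $X_{\nu,A}=A\cup\{z_{\nu,A,h}\}$ and the step ends. If it never halts, then $X_{\nu,A}=A$.

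For kind (a), the search looks for a sequence with content $A$ on which $\mathcal N$ outputs an index.

For kind (b), it looks for a pair $(j,s)$ such that:

- (i) $s\geq|\sigma_\nu|$, and $s\geq s'+m$ for each pair $(j',s')$ found earlier in this module;
- (ii) $j\leq ip(s)$, $H_j\cap(B\cup P)=A$ and $c(j,A)>0$;
- (iii) $c(i,A)<c(j,A)$ for all $i<j$;
- (iv) $c(i,A)\not>c(j,A)$ for all $i\leq ip(s+m)$.

If all its steps end, the module searches for a *run*. This is a chain
$$\sigma_\nu\sqsubset\tau^0\sqsubset\cdots\sqsubset\tau^n$$
with $(\tau^n)^+\in\mathcal A_\nu$, such that $\mathcal N$ outputs an index on each $\tau^d$ and successive outputs differ. If it finds one, it puts $\tau_\nu=\tau^n$ and starts all its children with $\tau_\nu$.

The steps which are begun can be enumerated. Membership in $X_{\nu,A}$ is uniformly decidable, since the item $z_{\nu,A,h}$ can be tested by running the search for $h$ moves. So we have an indexing of a class $\mathcal C$ of finite languages. Languages belonging to different $e$ are disjoint, so there is no least member.

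By induction, each $A\in\mathcal A_\nu$ contains no marker, and its tags are exactly those of $\nu$ and its ancestors.

*$\mathcal C$ can be learned conservatively with bound $\alpha$:* on input $\sigma$, use the first of the following rules which applies.

- If $\sigma$ contains a marker $z_{\nu,A,h}$, conjecture $X_{\nu,A}$ with counter $0$.
- If $\sigma^+=A$ for a step $(\nu,A)$ which has begun but not ended at time $|\sigma|$ of the construction, conjecture $X_{\nu,A}$ with counter $\beta(\nu)$.
- Otherwise repeat the last conjecture, or request more input if there is none.

On a text for $X_{\nu,A}$, the first rule gives convergence if the step ends, and the second does so if it does not. A marker belongs to at most one language, so a conjecture made by the first rule is final, and the marker refutes any different earlier conjecture.

Suppose that the second rule gives $X_{\nu,A}$ and later a different conjecture $X_{\nu',A'}$. Then $x_\nu\in A\subseteq A'$, so $\nu'$ is $\nu$ or a descendant of $\nu$. If $\nu'=\nu$ then $A\subset A'$, so the step for $A'$ ended before that for $A$ began, which is impossible. Hence $\nu'$ is a proper descendant. Therefore $\beta(\nu')<\beta(\nu)$, and $x_{\nu'}$ refutes $X_{\nu,A}$. So the learner is conservative and its counter falls at each mind change.

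From now on let $e$ code a learner $\mathcal N$, of kind (a) or (b), which learns $\mathcal C$. Let $\nu$ be a module for $e$ which has been started.

*Every step of $\nu$ ends:* if the step for $A$ begins and never ends, then $A\in\mathcal C$. For kind (a), $\mathcal N$ outputs an index at almost all stages of a text for $A$, so the search halts after all.

For kind (b), since $c$ is natural and limiting, some index $j$ for $A$ satisfies (iii), and satisfies (iv) for every $s$. As $\mathcal N$ learns $A$, some hypothesis has positive value on $A$. By the maximality of its value, so does $H_j$. Any sufficiently large $s$ now gives (i) and (ii), so again the search halts.

*For kind (a), $\nu$ finds a run:* suppose not. Then no child of $\nu$ is started, so the only members of $\mathcal C$ containing $x_\nu$ are the $X_{\nu,A}$. Each of these omits a point of $P$.

For every $A\in\mathcal A_\nu$, the search has shown that some hypothesis has positive value on $A$. By naturalness, $\mathcal N$ outputs an unrefuted hypothesis on every sufficiently long sequence with content in $\mathcal A_\nu$. As its space is an indexing of $\mathcal C$, that hypothesis omits a point of $P$.

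Obtain $\tau^0$ by appending sufficiently many copies of $x_\nu$ to $\sigma_\nu$. For $d<n$, obtain $\tau^{d+1}$ from $\tau^d$ by appending a point which the current conjecture omits. Since $n<|P|$, all the contents lie in $\mathcal A_\nu$. This is a run, a contradiction.

*For kind (b), $\nu$ finds a run:* it is enough to show that a run exists. Choose a chain $A_1\supset A_2\supset\cdots\supset A_{|P|}$ in $\mathcal A_\nu$, and let $(j_a,s_a)$ be the pair found for $A_a$. By (i) we have $s_b\geq s_a+m$ for $a<b$. By (ii) the $j_a$ are distinct.

Say that a sequence has *position* $(a,b)$ if its content is $A_a$ and its length is $s_b+|A_a|$. We can properly extend $\sigma_\nu$ to any position. We can also extend a sequence at position $(a,b)$ to any position $(a',b')$ with $a'\leq a$ and $b'\geq b$, since the added length is enough to list the new items.

The behaviour of $\mathcal N=\mathcal K_c$ on a sequence depends only on its content and length. Write $W(a,b)$ for its output at position $(a,b)$. If $j_a$ is in play there, then (ii) and (iii) show that $W(a,b)$ is defined and
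$$j_a\leq W(a,b)\leq ip(s_b+m).\tag{D}$$
If in addition $b\leq a$, then (iv) gives $W(a,b)=j_a$.

Colour a pair $a<b$ red if $j_b\leq ip(s_a+m)$, and blue otherwise. By Ramsey's theorem there are $R$ members of the chain all of whose pairs have the same colour. Keep only these, and renumber them $1,\ldots,R$ in order.

Suppose that the colour is red. For $2\leq a\leq R$ we have $j_a\leq ip(s_1+m)\leq ip(s_2)$, so $W(a,2)=j_a$. Visiting the positions $(R,2),(R-1,2),\ldots,(2,2)$ produces $R-1\geq n+1$ distinct outputs, and hence a run.

Suppose that the colour is blue. Regard a position $(a,b)$ with $a\leq b$ as the interval $[a,b]$. Since $j_a\leq ip(s_a)\leq ip(s_b)$, inequality (D) holds for every interval. Disjoint intervals have different outputs, because $b<a'$ implies
$$W(a,b)\leq ip(s_b+m)<j_{a'}\leq W(a',b').$$
So when an interval is cut in half, at least one half has an output different from that of the whole. Start with $[1,R]$ and pass to such a half $n$ times. Visiting these $n+1$ intervals from the smallest to the largest produces a run.

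*$\mathcal N$ has no bound below $g(\alpha)$:* we now know that every module for $e$ is started and finds a run. The sequences in each run are admissible. Let $o$ be a counter for $\mathcal N$. We show by induction on $\beta(\nu)$ that
$$o(\tau_\nu)\geq\omega\cdot\beta(\nu)^-.$$
This is trivial if $\beta(\nu)=1$. Otherwise let $1\leq\gamma<\beta(\nu)$ and $n\geq1$, and let $\nu'$ be the child obtained by appending $(\gamma,n)$. Its run contains at least $n$ mind changes after $\tau_\nu$, so
$$o(\tau_\nu)\geq o(\tau_{\nu'})+n\geq\omega\cdot\gamma^-+n.$$
The supremum of the right side over $\gamma$ and $n$ is $\omega\cdot\beta(\nu)^-$, which completes the induction.

Finally, the run of the module $(e,(\alpha,n))$ has $o(\tau^0)\geq\omega\cdot\alpha^-+n$. As $n$ is arbitrary, any bound for $\mathcal N$ is at least $\omega\cdot\alpha^-+\omega=g(\alpha)$. □

**Corollary 2** *Consider classes with no least member, learned w.r.t. indexings. Every such class in LIM$_\alpha$-TXT has a learner with corroboration with bound $\alpha$ iff $\alpha$ is $0$, $1$ or a limit ordinal. If the corroboration function must be natural, this holds iff $\alpha=0$.*

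**Proof**

By Theorems 1 to 4, the ordinals in question are the fixed points of $f$ and of $g$ respectively. □

The freedoms allowed in (a) and (b) cannot simply be combined. Take $\alpha=k$ finite, add $\mathbb N$ to our indexing as its first hypothesis, and give every unrefuted hypothesis the value $1$ on non-empty data. A learner free to break ties can copy the efficient learner whenever that learner's conjecture is in play and unrefuted, and conjecture $\mathbb N$ otherwise. It makes at most $2k+2$ mind changes, although corroboration then plays no part in its choices.

## 5 Related Work

Luo and Schulte [LS06] characterise ordinal mind change bounds for learners which need not be recursive. Baltag, Gierasimczuk and Smets [BGS19] show, also without computability requirements, that choosing by a suitable plausibility order is a universal learning method. Proposition 1 explains why our lower bounds have no counterpart in such a setting. Recursive ordinal bounds for language learning are studied in [AJS99].

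For indexed families, Lange and Zeugmann show that the number of mind changes needed depends on the hypothesis space [LZ93] and on monotonicity demands [LZ95]. Kinber and Stephan [KS95] give related separations involving memory and monotonicity. Languages whose content depends on whether a computation halts are a standard device in this literature. The halving of intervals in Theorem 4 is the argument familiar from conflict-free colouring [ELRS03].

The closest work on order independence is [LZ96]. There set-drivenness restricts learning in the limit, while dependence on content and length alone does not. Theorem 3 strengthens the second result for classes with no least member. The length of the input need be used only to bring hypotheses into play, and the choice among them can be made by a function of the content which satisfies Definition 2.

## 6 Conclusions and Future Work

We have found the exact worst-case effect of Watson's model on mind change bounds, for classes with no least member whose given bound is achieved over an indexing. Recursive corroboration raises a finite bound $k\geq1$ to $2k-1$, because an unrefuted hypothesis cannot lose its corroboration. Requiring naturalness as well costs nothing in learning power, but raises the bound to $\omega\cdot k$, because a verdict on a set of data cannot be revised after further computation.

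Two questions remain. Our upper bounds choose the indexing, and we do not know the corresponding bounds when it is prescribed. Also, an extension to noisy data is proposed in [Wa99] in which adverse data need not refute a hypothesis outright. Corroboration could then fall without refutation, so the proof of Theorem 2 would not apply, and it would be interesting to know what cost remains.
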